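# Optimal Formulations for Counterfactual Search in Tree Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact methods for counterfactual explanations encode a tree ensemble as a mixed-integer program, whose number of binary variables grows with the number of trees or of features. We determine how many such variables are needed. For $T$ arbitrary trees of depth $D\ge 50\log_2T$, the $TD$ variables of Parmentier and Vidal (2021) are optimal up to a constant factor, even if a constant vote margin is tolerated. Random forests and isolation forests need far fewer. Suppose that each node chooses its split among $m$ random features, that features have $q$ levels, and that a margin $\varepsilon$ is tolerated. We construct a polynomial-size formulation with $O(mD^2\varepsilon^{-2}\log q)$ binary variables, for any training data and any splitting criterion. It applies to the infinite forest and to sufficiently large finite forests, and the count depends neither on the number of trees nor on the number of features. For features with polynomially many levels, we prove that it is optimal in all four parameters. Our lower bounds use no complexity assumption.

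## 1 Introduction

A person who receives an unfavorable automated decision may ask for the cheapest change that would reverse it (Wachter et al., 2018). For tree ensembles, Parmentier and Vidal (2021) showed that mixed-integer programming answers this request with a certificate of optimality. Their model, OCEAN, uses one binary variable per level of each tree, and it enforces plausibility through an isolation forest. They close by calling for new formulations, valid inequalities and geometric decompositions that would reach larger instances.

This program raises three questions:

(a) Can some other formulation use substantially fewer binary variables than OCEAN on general ensembles?

(b) The ensembles to be explained are usually grown by a randomized procedure. Does this give them a structure that a formulation can exploit?

(c) If so, which training parameters govern the difficulty of the search?

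**Our contributions are as follows.**

1. We prove a decomposition theorem for forests grown with feature subsampling. The feature space is covered by $q^{O(mD^2/\varepsilon^2)}\cdot p$ explicit polytopes, where $p$ is the number of features, and the score varies by at most $\varepsilon$ on each of them.
2. We derive a polynomial-size formulation with $O(mD^2\varepsilon^{-2}\log q)$ binary variables. It is built once and serves all queries and all separable costs, with plausibility constraints included. It yields a valid explanation that costs no more than any explanation with margin $\varepsilon$.
3. We show that this count is optimal, and that the count of OCEAN is optimal for arbitrary ensembles. These bounds hold for features with many levels and for deep trees, respectively. They allow any auxiliary continuous variables and any valid inequalities.

## 2 Background

### 2.1 Mixed Integer Formulations

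A *formulation* $\mathcal M$ is a system of $|\mathcal M|$ linear inequalities in a decision vector $y$, auxiliary continuous variables, and $b(\mathcal M)$ binary variables. We write $\operatorname{conv}\mathcal M$ for the convex hull of the feasible vectors $y$. A linear objective can be minimized by solving $2^{b(\mathcal M)}$ linear programs. Since binary variables can be traded for inequalities, our lower bounds concern
$$\operatorname{cx}(\mathcal M)=b(\mathcal M)+\log_2(|\mathcal M|+1).$$

### 2.2 Counterfactual Explanations in Tree Ensembles

Let $X=[q]^p$ with $q\ge2$. A split $(j,A)$ sends $x$ to the left if $x_j\in A$. Trees have depth at most $D$ and leaf values in $[0,1]$. Real-valued features are treated in the supplementary material.

Let $Y$ be the set of arrays $y=(y_j(a))$ in which every $y_j$ is a probability vector on $[q]$. We identify $X$ with the vertices of $Y$. Any separable cost $c(x)=\sum_jc_j(x_j)$, convex or not, then extends to a linear function on $Y$.

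Given ensemble scores $F_1,\dots,F_k$ and thresholds $\gamma\in\mathbb R^k$, define
$$\mathcal S(\gamma)=\{x\in X: F_i(x)\ge\gamma_i\text{ for all }i\},\qquad \operatorname{OPT}_\gamma(c)=\min_{x\in\mathcal S(\gamma)}c(x).$$
The point to be explained enters only through $c$. We call $\mathcal M$ an **$\varepsilon$-formulation** if
$$\operatorname{conv}\mathcal S(\gamma+\varepsilon)\ \subseteq\ \operatorname{conv}\mathcal M\ \subseteq\ \operatorname{conv}\mathcal S(\gamma),\tag{1}$$
where $\varepsilon$ is added to every threshold. For every $c$, its optimal value lies between $\operatorname{OPT}_\gamma(c)$ and $\operatorname{OPT}_{\gamma+\varepsilon}(c)$. A margin is useful in its own right. Forel et al. (2022) found that explanations without one are often invalidated by a change of random seed, and they reduced robustness to a threshold on the score of the infinite forest.

**Related studies.** The models of Cui et al. (2015), Kantchelian et al. (2016) and Mišić (2020) attach binary variables to feature levels or leaves. OCEAN attaches them to tree levels. Later work tightened relaxations (Biggs and Perakis, 2023), compared solution paradigms (Khouna et al., 2026a), and precomputed representations of the decision regions (Khouna et al., 2026b; see also Vidal and Schiffer, 2020). For arbitrary ensembles, even exponential approximation factors are NP-hard to achieve (Artelt et al., 2026).

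Our upper bound is closest to work on dense constraint satisfaction and free games (Arora et al., 1999; Brandão and Harrow, 2013; Aaronson et al., 2014; Manurangsi and Raghavendra, 2017). There, the variables of a constraint are drawn in advance, whereas a tree selects them adaptively. The potential argument follows the pattern of weak regularity (Frieze and Kannan, 1999; Trevisan et al., 2009), with an update resembling that of Baum and Eagon (1967).

Our lower bounds use extension complexity (Yannakakis, 1991), which Cevallos et al. (2018) applied to counting integer variables. Lemma 3 below is a variant of the lifting theorem of Kothari et al. (2017), proved with the partition of Göös et al. (2017). We combine it with the birthday test of Aaronson et al. (2014) and a random embedding of $\ell_2$ into $\ell_1$ in the spirit of Figiel et al. (1977).

**Plausibility and actionability.** One of the scores may be the rescaled mean depth of an isolation forest (Liu et al., 2008). With several classes, each rival class contributes a score, whose leaf values are rescaled differences of class probabilities. Immutable and monotone features are expressed by *actionability restrictions* $y_j(a)=0$. These define a face of $Y$, so they preserve (1).

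## 3 Methodology

We first state the property of the training procedure that we use. We then attach linear tests to the nodes, decompose the feature space with these tests, and encode the decomposition.

### 3.1 Randomized Learners

A *learner* grows a tree from a random root state. A state records the depth of a node and whatever else the learner needs, such as the bootstrap samples that reach it. Using fresh randomness, the learner turns a state into either a leaf value or a split with two child states.

For an integer $1\le m\le p$, the learner is **$m$-spread** if, for every state $s$ and feature $j$,
$$\Pr(\text{a node in state }s\text{ splits on }j)\le m/p.\tag{2}$$
A random forest (Breiman, 2001) that draws $m$ candidate features per node satisfies (2), however it chooses among them. An isolation forest on data without ties satisfies it with $m=1$. If candidates are drawn only among eligible features, and a fraction $\varphi$ of the features is always eligible, replace $m$ by $\min\{p,\lceil m/\varphi\rceil\}$.

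For $y\in Y$, the *$y$-walk* descends a tree by going left at each split $(j,A)$ with probability $y_j(A)$, independently. The *score* $F(y)$ is the expected leaf value reached by this walk in a random tree. On $X$, it is the prediction of the infinite forest.

In this section, $F_1,\dots,F_k$ are the scores of $m$-spread learners. "Polynomial" means polynomial in $p$, $q$, $k$, $2^D$, the inverse accuracy, and the time needed to grow a subtree from a given state.

### 3.2 Linear Tests at the Nodes

Fix $0<\alpha\le1/2$, a reference point $\mu\in Y$, and $\lambda\in\{-\alpha,\alpha\}$. Let $V(s)=\mathbb E\,e^{\lambda H}$, where $H$ is the leaf value reached by the $\mu$-walk in a subtree grown from $s$. When $s$ is split, let $s_a$ be the state of the child that receives the value $a$. Define
$$R_j(a)=1+\frac pm\,\mathbb E\Big[\mathbf 1\{s\text{ splits on }j\}\Big(\frac{V(s_a)}{V(s)}-1\Big)\Big],$$
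$$Z_j=\sum_a\mu_j(a)R_j(a),\qquad G_j(a)=\ln\frac{R_j(a)}{Z_j}.\tag{3}$$
The array $G$ is the *test* associated with $(s,\lambda,\mu)$. Its value at $y$ is $\langle G,y\rangle=\frac1p\sum_{j,a}G_j(a)y_j(a)$.

A *bundle* consists of one random tree from each learner. Its *options* are the tests of its nodes of depth less than $D$, for both signs of $\lambda$, together with the zero array. We pad this list with zero arrays to length $2^\kappa$, where $\kappa=D+1+\lceil\log_2k\rceil$. Set
$$\Gamma_\mu(y)=\mathbb E_{\text{bundle}}\ \max_{\text{options }G}\ \langle G,y\rangle .$$

**Theorem 1.** *For all $\mu,y\in Y$ and all $i$,*
$$|F_i(y)-F_i(\mu)|\le\frac\alpha8+\frac{mD}{\alpha}\,\Gamma_\mu(y).$$

All proofs appear in the supplementary material. The right-hand side is convex in $y$, although the scores are not.

### 3.3 Geometric Decomposition

If $\Gamma_\mu(x)$ is large, a random bundle offers a test with a large expected value at $x$. Multiplying $\mu$ by the exponential of that test moves it closer to $x$ in relative entropy. This can happen only $O(mD\alpha^{-2}\log q)$ times in expectation, and each move is described by $\kappa$ bits.

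**Theorem 2.** *Let $1/\alpha\ge2$ be an integer, and put*
$$b=\kappa\,\lceil16mD\alpha^{-2}\ln q\rceil,\qquad J=\lceil p\log_2q\rceil+8.$$
*After randomized polynomial-time preprocessing, each pair $(z,\rho)\in\{0,1\}^b\times[J]$ determines, in polynomial time, a polytope $P_{z,\rho}\subseteq Y$ and labels $f_1(z,\rho),\dots,f_k(z,\rho)$. The polytope is given by a linear system with auxiliary variables. With probability at least $0.99$:*

*(i) the polytopes cover $X$;*

*(ii) $|F_i(y)-f_i(z,\rho)|\le\alpha$ for all $i,z,\rho$ and all $y\in P_{z,\rho}$.*

### 3.4 The Formulation

We keep the polytopes with high labels and use $z$ as the only binary variables. The vector $y$ remains continuous, because (2) allows it to be rounded without increasing the cost.

**Theorem 3.** *Let $\gamma\in\mathbb R^k$ and $0<\varepsilon\le1$.*

*(i) A randomized polynomial-time algorithm outputs, with probability at least $0.99$, an $\varepsilon$-formulation with*
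$$b(\mathcal M)=O\Big(\min\Big\{p,\ \frac{mD^2\log(2k)}{\varepsilon^2}\Big\}\log q\Big).$$

*(ii) For any separable cost and actionability restrictions with $\operatorname{OPT}_{\gamma+\varepsilon}(c)<\infty$, an actionable $x\in\mathcal S(\gamma)$ with $c(x)\le\operatorname{OPT}_{\gamma+\varepsilon}(c)$ can be found, with probability at least $0.9$, in time $2^{b(\mathcal M)}$ times a polynomial.*

For fixed $k$ and $\varepsilon$, the search is polynomial when $m$ and $D$ are bounded. For the common choice $m\approx\sqrt p$, its exponential factor is $q^{O(\sqrt p\,D^2)}$.

### 3.5 Finite Ensembles

**Corollary 1.** *Let each of $k$ scores be the average of $T\ge8\varepsilon^{-2}\ln(200k\,q^p)$ trees. Suppose that each tree is grown by an $m$-spread learner, which may depend on the earlier trees. With probability at least $0.99$ over training, Theorem 3 holds for these scores.*

For a smaller forest of independent trees, the infinite forest remains a meaningful target. By Hoeffding's inequality, a point with $F_i(x)\ge\gamma_i+\varepsilon$ reaches $\gamma_i$ in an independently grown forest with probability at least $1-e^{-2T\varepsilon^2}$.

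## 4 Lower Bounds

The results of this section need a single score. The constants $c_0,\varepsilon_0,T_0,r_0$ are positive and absolute.

### 4.1 Arbitrary Ensembles

On binary features, OCEAN is a $0$-formulation with at most $TD$ binary variables and $O(T2^D+p)$ inequalities.

**Theorem 4.** *For all $T\ge T_0$ and $D\ge50\log_2T$, there is a majority vote of $T$ trees of depth at most $D$, on $O(T2^D)$ binary features, such that every $\frac1{10}$-formulation for the threshold $\frac12$ satisfies $\operatorname{cx}(\mathcal M)\ge c_0TD$.*

Thus any formulation with $o(TD)$ binary variables needs $2^{\Omega(TD)}$ inequalities.

### 4.2 Randomized Ensembles

**Theorem 5.** *Let $1\le m\le p$, $D\ge2$ and $0<\varepsilon\le\varepsilon_0$. Put $r=\min\{p,mD^2/\varepsilon^2\}$, and suppose that $r\ge r_0$ and $q\ge r^{100}$. There are an $m$-spread learner of depth at most $D$ on $[q]^p$ and a threshold $\gamma$ for which every $\varepsilon$-formulation satisfies*
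$$\operatorname{cx}(\mathcal M)\ge c_0\,r\log q.$$

When in addition $mD^2/\varepsilon^2\le p\le q^{o(r)}$, polynomial-size formulations therefore need $\Theta(mD^2\varepsilon^{-2}\log q)$ binary variables in the worst case. Letting $\varepsilon$ tend to zero gives $r=p$, so the margin in Theorem 3 cannot be removed.

## 5 Discussion

Feature subsampling was introduced to decorrelate trees. It also limits the combinatorial difficulty of explaining them. Up to a margin $\varepsilon$, a random forest needs as many binary variables as a model with $mD^2/\varepsilon^2$ features. Without such structure, the encoding by tree levels is already optimal.

The results have limits. They are asymptotic, and they do not improve on OCEAN for a few dozen features. The construction regrows subtrees, so it requires the training data. It does not cover logical constraints that couple features. The lower bounds concern binary variables and constraints fixed before the query, and the learner of Theorem 5 is designed for the proof. Matching bounds for shallow arbitrary ensembles, for features with few levels, and for the Gini criterion remain open.

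## Supplementary Material – Proofs

**Proof of Theorem 1.** Fix one learner, with score $F$, and a state $s$. Let $\pi_j$ be the probability that $s$ splits on $j$. By (2), $p\pi_j/m\le1$. Hence $R_j(a)$ is an average of ratios $V(s_a)/V(s)$, with total weight $p\pi_j/m$, and of the number $1$. The ratios lie in $[e^{-\alpha},e^\alpha]$, so $|G_j(a)|\le2\alpha\le1$. Jensen's inequality gives
$$\ln R_j(a)\ge\frac pm\,\mathbb E\Big[\mathbf 1\{s\text{ splits on }j\}\ln\frac{V(s_a)}{V(s)}\Big].\tag{4}$$
Conditioning on the first step of the $\mu$-walk,
$$V(s)=\mathbb E\big[\mathbf 1\{\text{leaf}\}e^{\lambda H}\big]+\sum_j\mathbb E\Big[\mathbf 1\{s\text{ splits on }j\}\sum_a\mu_j(a)V(s_a)\Big].$$
This identity and two uses of $\ln u\le u-1$ yield
$$\sum_j\ln Z_j\le\sum_j(Z_j-1)=-\frac pm\mathbb E\Big[\mathbf 1\{\text{leaf}\}\Big(\frac{e^{\lambda H}}{V(s)}-1\Big)\Big]\le-\frac pm\mathbb E\Big[\mathbf 1\{\text{leaf}\}\ln\frac{e^{\lambda H}}{V(s)}\Big].\tag{5}$$

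Now take one step of the $y$-walk from $s$. Let $V'$ be the value of $V$ at the next state, or $e^{\lambda H}$ if $s$ becomes a leaf. Summing (4) with weights $y_j(a)$ and subtracting (5) gives
$$m\langle G,y\rangle\ge\mathbb E\ln V'-\ln V(s).$$
These inequalities telescope along the walk. Writing $G^v$ for the test at node $v$,
$$m\,\mathbb E\sum_{v\text{ visited}}\langle G^v,y\rangle\ \ge\ \lambda F(y)-\mathbb E\ln V(s_{\rm root})\ \ge\ \lambda\big(F(y)-F(\mu)\big)-\frac{\alpha^2}8 .$$
The last step uses Jensen's inequality and Hoeffding's lemma. A node of depth $D$ never splits, so its test is zero. The left-hand side is therefore at most $mD\,\Gamma_\mu(y)$. Taking both signs of $\lambda$ completes the proof. ∎

**Proof of Theorem 2.** Put $\tau=\alpha^2/(4mD)$, $\delta=\tau/4$ and $K=\lceil4\ln q/\tau\rceil$, so that $b=\kappa K$. Let $\Theta$ be the set of $p\times q$ arrays with entries in $\delta\mathbb Z\cap[-2K,2K]$. Then $\ln|\Theta|$ is polynomial. For $\theta\in\Theta$, define $\mu^\theta\in Y$ by $\mu^\theta_j(a)\propto e^{\theta_j(a)}$.

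*Preprocessing.* Draw $M$ bundles, and let $G^\theta_{t,o}$ be option $o$ of bundle $t$ for the reference point $\mu^\theta$. The function $y\mapsto\max_o\langle G^\theta_{t,o},y\rangle$ takes values in $[0,1]$ and is $1$-Lipschitz for the distance $\max_j\|y_j-y_j'\|_1$. In this distance, $Y$ has a $\tau/8$-net of size $O(1/\tau)^{pq}$. Apply Hoeffding's inequality and a union bound over $\Theta$ and the net. For a polynomial $M$, with probability at least $0.999$,
$$\Big|\frac1M\sum_t\max_o\langle G^\theta_{t,o},y\rangle-\Gamma_{\mu^\theta}(y)\Big|\le\frac\tau2\qquad\text{for all }\theta\in\Theta,\ y\in Y.\tag{6}$$
In the same way, the sampled trees give estimates $\hat F_i(\theta)$ that are all within $\alpha/4$ of $F_i(\mu^\theta)$, with probability at least $0.999$.

The test (3) is a function of $V(s)$, $\pi_j$ and $\mathbb E[\mathbf 1\{s\text{ splits on }j\}V(s_a)]$. Each of these is the expectation of a bounded quantity that is computed in one pass over a subtree grown from $s$. Since $V(s)$, $R_j(a)$ and $Z_j$ are at least $e^{-1/2}$, it suffices to estimate them within a small constant times $\delta/p$.

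Regrow and store polynomially many subtrees from each node of each bundle. Another union bound shows that, with probability at least $0.999$, they yield arrays $\hat G^\theta_{t,o}$ with entries in $\delta\mathbb Z$ and
$$\|\hat G^\theta_{t,o}-G^\theta_{t,o}\|_\infty\le\delta\qquad\text{for all }\theta,t,o.$$
Zero options are kept exactly zero. Exponentials and logarithms are needed only to polynomially many digits, so all estimates are now deterministic polynomial-time functions of $\theta$. We assume from here on that these three events hold.

*The polytopes.* Define
$$P_\theta=\Big\{y\in Y:\ \frac1M\sum_t\max_o\langle\hat G^\theta_{t,o},y\rangle\le\tau\Big\}.$$
This set has a linear description with one auxiliary variable per bundle. On $P_\theta$, (6) gives $\Gamma_{\mu^\theta}\le2\tau$. By Theorem 1,
$$|F_i(y)-\hat F_i(\theta)|\le\alpha/8+\alpha/2+\alpha/4\le\alpha.$$

Draw $J$ independent *schedules* $(t_1,\dots,t_K)$ uniformly from $[M]^K$. Read $z$ as a word of options $(o_1,\dots,o_K)$. For the $\rho$-th schedule, set
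$$\theta_0=0,\qquad\theta_l=\theta_{l-1}+\hat G^{\theta_{l-1}}_{t_l,o_l}\quad(1\le l\le K).$$
All these arrays lie in $\Theta$. Let $P_{z,\rho}=P_{\theta_K}$ and $f_i(z,\rho)=\hat F_i(\theta_K)$. This gives (ii).

*Covering.* Fix $x\in X$ and reveal one schedule step by step. Call step $l$ *active* if $x\notin P_{\theta_{l-1}}$. At an active step, choose the option that maximizes $\langle\hat G,x\rangle$. Otherwise choose the zero option, so that all later steps are inactive too.

The potential $\Phi(\theta)=-\frac1p\sum_j\ln\mu_j^\theta(x_j)$ is nonnegative and starts at $\ln q$. By (3), $\sum_a\mu_j(a)e^{G_j(a)}=1$, and hence $\sum_a\mu_j(a)e^{\hat G_j(a)}\le e^\delta$. It follows that
$$\Phi(\theta+\hat G)\le\Phi(\theta)-\langle\hat G,x\rangle+\delta.$$
Since $t_l$ is uniform and independent of the past, an active step decreases $\Phi$ by at least $\tau-\delta$ in conditional expectation. If $x\notin P_{\theta_K}$, all $K$ steps were active. Thus
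$$\Pr(x\notin P_{\theta_K})\le\frac{\ln q}{K(\tau-\delta)}\le\frac12.$$
The probability that some $x$ is missed by all schedules is at most $q^p2^{-J}\le1/256$. The total failure probability is below $0.01$. ∎

The proof of Theorem 3 needs a rounding step. We use two published inequalities.

* Feige (2006, Theorem 1): if $\xi_j\ge0$ are independent and $\mathbb E\xi_j\le1$, then $\Pr(\sum_j\xi_j<\sum_j\mathbb E\xi_j+1)\ge1/13$.
* Boucheron et al. (2013, Theorem 6.7): let $Z$ be a function of independent variables, and let $Z_j$ be its infimum over the $j$-th variable. If $\sum_j(Z-Z_j)^2\le v$ always, then $\Pr(Z>\mathbb EZ+u)\le e^{-u^2/(2v)}$ for $u>0$.

**Lemma 1.** *Let $p\ge128\,mD^2\varepsilon^{-2}\ln(26k)$, and let $y\in Y$ satisfy $F_i(y)\ge\gamma_i+3\varepsilon/4$ for all $i$. For any linear cost $c$, one can sample in polynomial time a point $x'$ in the support of $y$ such that, with probability at least $1/26$, $c(x')\le c(y)$ and $x'\in\mathcal S(\gamma+\varepsilon/2)$.*

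*Proof.* Draw $x_j\sim y_j$ independently. Let $\xi_j$ be the excess of $c_j(x_j)$ over the minimum of $c_j$ on the support of $y_j$. Let $j^*$ maximize $\mathbb E\xi_j$. Obtain $x'$ by setting coordinate $j^*$ to its cheapest value in the support.

Then $c(x')\le c(y)$ whenever $\sum_{j\ne j^*}\xi_j\le\sum_j\mathbb E\xi_j$. This is certain if $\mathbb E\xi_{j^*}=0$. Otherwise it has probability at least $1/13$, by Feige's inequality applied to the variables $\xi_j/\mathbb E\xi_{j^*}$ with $j\neq j^*$.

The path of $x$ and the $y$-walk can be coupled to agree until a feature is split for the second time. By (2), this occurs with probability at most $\sum_{l<D}lm/p$. Hence $\mathbb EF_i(x)\ge F_i(y)-mD^2/(2p)$.

For fixed $x$, let $w_j$ be the probability that its path in a tree of learner $i$ splits on $j$. Changing $x_j$ alters $F_i(x)$ by at most $w_j$. Moreover $w_j\le mD/p$ and $\sum_jw_j\le D$, so $\sum_jw_j^2\le mD^2/p$. The second inequality, applied to $-F_i(x)$, gives
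$$\Pr\big(F_i(x)<\mathbb EF_i(x)-\varepsilon/8\big)\le1/(26k).$$
Outside an event of probability $1/26$, we therefore have for all $i$
$$F_i(x')\ge F_i(y)-\frac{mD^2}{2p}-\frac\varepsilon8-\frac{mD}p\ge\gamma_i+\frac\varepsilon2 .$$
Both conclusions hold with probability at least $1/13-1/26$. ∎

**Proof of Theorem 3.** A polynomial-time function of binary variables can be modeled without further binary variables. Write it as a circuit of NAND gates, and give each gate with inputs $u,v$ a continuous variable $g\in[0,1]$ with
$$g\ge1-u,\qquad g\ge1-v,\qquad g\le2-u-v.$$
Integral inputs force every gate to its correct value. Likewise, the product $e$ of such a bit $g$ and a variable $u\in[0,1]$ is described exactly by $0\le e\le g$ and $u+g-1\le e\le u$.

Suppose first that $p$ is below the bound in Lemma 1. Encode $x$ with $p\lceil\log_2q\rceil$ bits. Sample enough trees to estimate every $F_i$ within $\varepsilon/2$ on all of $X$; polynomially many suffice. A circuit computes $y$ from the bits and checks that each estimate is at least $\gamma_i+\varepsilon/2$. This gives (i), and enumeration gives (ii).

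Otherwise, apply Theorem 2 with $\alpha=1/\lceil8/\varepsilon\rceil$. Call $(z,\rho)$ *admissible* if $f_i(z,\rho)\ge\gamma_i+7\varepsilon/8$ for all $i$. From $z$, a circuit computes for each $\rho$ the admissibility bit $g_\rho$ and the binary digits of the integer arrays $(\hat G^\rho_{t,o}+2)/\delta$ that define $P_{z,\rho}$. Following Balas (1998), impose
$$
\begin{aligned}
&y=\textstyle\sum_\rho y^\rho,\qquad \sum_\rho w_\rho=1,\qquad 0\le w_\rho\le g_\rho,\\
&y^\rho\ge0,\qquad \textstyle\sum_ay^\rho_j(a)=w_\rho &&\text{for all }\rho,j,\\
&u^\rho_t\ge\langle\hat G^\rho_{t,o},y^\rho\rangle,\qquad \textstyle\sum_tu_t^\rho\le\tau Mw_\rho&&\text{for all }\rho,t,o,
\end{aligned}
$$
with products linearized digit by digit. The size is polynomial, and $z$ is the only binary vector. For fixed $z$, the feasible vectors $y$ form the convex hull of the admissible polytopes $P_{z,\rho}$.

Every point of $\mathcal S(\gamma+\varepsilon)$ lies in some polytope, which is then admissible. Conversely, a point $y$ of an admissible polytope has $F_i(y)\ge\gamma_i+3\varepsilon/4$. By Lemma 1, no linear function separates it from $\mathcal S(\gamma)$, so $y\in\operatorname{conv}\mathcal S(\gamma)$. This proves (1).

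For (ii), minimize $c$ over each admissible polytope under the restrictions, and round the best solution by Lemma 1. Repeat the rounding a constant number of times, estimating the scores of each outcome within $\varepsilon/4$ from fresh trees. Return the cheapest outcome whose estimates all reach $\gamma_i+\varepsilon/4$. ∎

**Proof of Corollary 1.** Let $F^T$ be one of the finite scores. Let $\bar F$ be the average over $t$ of the expected prediction of tree $t$, conditional on the earlier trees. Given the training history, $\bar F$ is the score of an $m$-spread learner, which draws $t$ at the root and then runs the learner of tree $t$.

The Azuma–Hoeffding inequality gives $\Pr(|F^T(x)-\bar F(x)|>\varepsilon/4)\le2e^{-T\varepsilon^2/8}$. With probability at least $0.99$, the deviation is thus at most $\varepsilon/4$ for all scores and all $x$. Apply Theorem 3 to the scores $\bar F$, with thresholds $\gamma+\varepsilon/4$ and margin $\varepsilon/2$. ∎

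Both lower bounds start from a system of equations $z_iz_jz_l=\pm1$ over $z\in\{\pm1\}^n$. Let $\operatorname{viol}(z)$ count the violated equations, and write $\chi_S(z)=\prod_{i\in S}z_i$.

**Lemma 2.** *There are constants $c_1>0$ and $\Delta\ge3$ such that, for every large $N$ and $t=\lfloor c_1N\rfloor$, some system of $N$ equations in $n\le N$ variables has the following properties.*

*(i) Each variable occurs at most $\Delta$ times, and $\operatorname{viol}(z)\ge N/3$ for all $z$.*

*(ii) There is a function $\omega$ with $|\omega|\le2^n$ such that, for uniform $z$, $\mathbb E\,\omega=1$, $\mathbb E[\omega\operatorname{viol}]=0$, and $\mathbb E[\omega h]\ge0$ for every $h\ge0$ that depends on at most $2t$ coordinates.*

*Proof.* Draw $\lceil1.1N\rceil$ random equations in $n=\lfloor N/100\rfloor$ variables. By Hoeffding's inequality and a union bound, every assignment violates at least $0.44N$ of them, with probability $1-o(1)$.

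Grigoriev (2001) and Schoenebeck (2008) prove the following for a random system of fixed density. With probability $1-o(1)$, there is a linear functional $\tilde{\mathbb E}$ on functions of degree $\Omega(n)$ that maps $1$ to $1$, is nonnegative on squares, and maps the left side of each equation to its right side. Take $\omega=\sum_{|S|\le2t}\tilde{\mathbb E}[\chi_S]\chi_S$ with $c_1$ small. A nonnegative function of $2t$ coordinates is the square of a function of degree at most $2t$. In particular $|\tilde{\mathbb E}\chi_S|\le1$, and (ii) follows.

For a large constant $\Delta$, Markov's inequality shows that, with probability at least $1/2$, at most $N/10$ equations contain a variable occurring more than $\Delta$ times. Delete these, and then others until $N$ remain. This preserves (ii) and gives (i). ∎

For *addresses* $\mathbf a\in[L]^n$ and a *table* $\mathbf w\in\{\pm1\}^{n\times L}$, define $z(\mathbf a,\mathbf w)$ by $z_i=w_{i,a_i}$.

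**Lemma 3.** *Take the system of Lemma 2, with $N$ large and $L\ge N^{16}$. Suppose there are points $\xi(\mathbf a)\in\operatorname{conv}\mathcal M$ and linear costs $c^{\mathbf w}$ such that*
$$c^{\mathbf w}(\xi(\mathbf a))=\operatorname{viol}(z(\mathbf a,\mathbf w))\qquad\text{and}\qquad c^{\mathbf w}\ge1\text{ on }\operatorname{conv}\mathcal M$$
*for all $\mathbf a,\mathbf w$. Then $\operatorname{cx}(\mathcal M)\ge\frac t{10}\log_2L$.*

*Proof.* Each feasible assignment of the binary variables defines a polyhedron. On it, Farkas' lemma writes $c^{\mathbf w}-1$ as a nonnegative combination of the constant $1$ and the $|\mathcal M|$ slacks. Each $\xi(\mathbf a)$ is a convex combination of projections of points of these polyhedra. Hence the matrix
$$E(\mathbf a,\mathbf w)=\operatorname{viol}(z(\mathbf a,\mathbf w))-1$$
is a sum of at most $2^{\operatorname{cx}(\mathcal M)}$ nonnegative matrices of rank one. Each has entries in $[0,N]$. Decomposing its two factors into level sets writes it as $N$ times a convex combination of indicators of rectangles $A\times B$.

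For a matrix $E'$, let $W(E')=\mathbb E[\omega(z(\mathbf a,\mathbf w))E'(\mathbf a,\mathbf w)]$, with $\mathbf a$ and $\mathbf w$ uniform. Since $z(\mathbf a,\mathbf w)$ is uniform, $W(E)=-1$. We claim that every rectangle satisfies
$$W(\mathbf 1_{A\times B})\ge-3\cdot2^nL^{-t/8}.\tag{7}$$
This gives $2^{\operatorname{cx}(\mathcal M)}\ge L^{t/8}/(3N2^n)\ge L^{t/10}$ for large $N$, as required.

*Partition.* While the remaining part of $A$ has measure greater than $L^{-t/2}$, take an inclusion-maximal set $I$ for which some value of $\mathbf a_I$ occupies at least a fraction $L^{-|I|/2}$ of that part. Such a set exists because $I=\emptyset$ qualifies. Remove the piece $A'$ on which $\mathbf a_I$ has this value. Its measure exceeds $L^{-(t+|I|)/2}$ and is at most $L^{-|I|}$, so $|I|<t$. By maximality, for every nonempty $S$ disjoint from $I$, each value of $\mathbf a_S$ has probability at most $L^{-|S|/2}$ in $A'$.

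For each piece $A'$, split $B$ into at most $2^t$ parts $B'$ according to $(w_{i,a_i})_{i\in I}$. The final remainder of $A$ contributes at least $-2^nL^{-t/2}$ to $W$. The parts $B'$ of measure below $L^{-t}$ contribute at least $-2^n2^tL^{-t}$ in total. It remains to show that $\omega(z)$ has mean at least $-2^nL^{-t/8}$ on each other rectangle $A'\times B'$.

*Fourier decay.* On such a rectangle, $z_I$ equals a constant $\zeta$. With respect to the uniform measure, $z$ has density
$$2^{|I|}\mathbf 1\{z_I=\zeta\}\Big(1+\sum_{S\neq\emptyset,\ S\cap I=\emptyset}e_S\chi_S(z)\Big),\tag{8}$$
where $e_S$ is the mean over $B'$ of $f_S(\mathbf w)=\mathbb E_{\mathbf a\in A'}\prod_{i\in S}w_{i,a_i}$. The polynomial $f_S$ has degree $|S|$. Its coefficients are the probabilities of the values of $\mathbf a_S$, so $\|f_S\|_2\le L^{-|S|/4}$.

Bonami's inequality states that $\|f\|_u\le(u-1)^{\deg(f)/2}\|f\|_2$ for $u\ge2$ (O'Donnell, 2014, Theorem 9.21). With $u=t\log_2L$,
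$$|e_S|\le L^{t/u}\|f_S\|_u\le\big(2\sqrt u\,L^{-1/4}\big)^{|S|}\le\big(L^{-1/8}/n\big)^{|S|}.$$
The last step uses $2n\sqrt u\le2L^{3/32}\sqrt{\log_2L}\le L^{1/8}$. Hence $\sum_{|S|=l}|e_S|\le L^{-l/8}$ for each $l\ge1$.

In particular $\sum_S|e_S|\le1$. The constant term and the terms with $|S|\le t$ in (8) thus form a nonnegative combination of the functions $\mathbf 1\{z_I=\zeta\}$ and $\mathbf 1\{z_I=\zeta\}(1\pm\chi_S)$. By Lemma 2(ii), their contribution is nonnegative. The other terms contribute at least $-2^n\sum_{l>t}L^{-l/8}\ge-2^nL^{-t/8}$. This proves (7). ∎

**Proof of Theorem 4.** Let $N=\lfloor2T/3\rfloor$, $\ell=\lfloor(D-1)/3\rfloor$ and $L=2^\ell$, so that $L\ge N^{16}$. Take the system of Lemma 2. Encode each address $a_i$ by $\ell$ binary features. Add a binary feature $u_{C,v}$ for each equation $C$ and each $v\in[L]^3$.

The tree of equation $C$ reads the triple $\mathbf a_C$ of its three addresses, then reads $u_{C,\mathbf a_C}$ and returns it as its vote. Its depth is $3\ell+1\le D$. The other $T-N$ trees vote $0$.

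Under $c^{\mathbf w}$, setting $u_{C,v}=1$ costs $1$ if the three table entries selected by $v$ violate $C$. Everything else is free. Let $\xi(\mathbf a)$ have addresses $\mathbf a$ and $u_{C,v}=\mathbf 1\{v=\mathbf a_C\}$. Its score is $N/T\ge0.6$, and its cost is $\operatorname{viol}(z(\mathbf a,\mathbf w))$.

For any addresses, at most $2N/3\le4T/9$ equations are satisfied, so at most this many votes are free. Every point with score at least $1/2$ therefore costs at least $T/18\ge1$. By (1), Lemma 3 applies and gives $\operatorname{cx}(\mathcal M)\ge t\ell/10=\Omega(TD)$. ∎

**Proof of Theorem 5.** A spread learner cannot choose to read the three addresses of an equation. We therefore let each equation hold its own copy of them, and make the score measure whether these copies are correct.

*Parameters.* Let $\eta=10^{-3}$ and $U=4/\eta^2$. For a small constant $c_2\le1/(3U+2)$, put
$$N_0=\lfloor c_2r\rfloor,\quad d'=\max\{400,\lceil N_0/(mD^2)\rceil\},\quad B=\lfloor N_0/d'\rfloor,\quad N=Bd',\quad d=3d'.$$
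For large $r_0$,
$$N_0/2\le N\le N_0,\qquad 1\le B\le mD^2,\qquad\varepsilon^2d\le1200\varepsilon_0^2+3c_2.\tag{9}$$
Let $\ell=\lfloor\frac16\log_2q\rfloor$ and $L=2^\ell$, so that $L\ge N^{16}$. Take the system of Lemma 2. By the Gilbert–Varshamov bound, fix a code $[L]\to\{\pm1\}^{6\ell}$ in which distinct words differ in at least a quarter of the positions.

*A sign matrix.* Let $\psi(l)$ be the mean absolute value of a sum of $l$ independent uniform signs. The increment $\psi(l+1)-\psi(l)$ is the probability that this sum is zero, which is at least $1/\sqrt{2d}$ for even $l<d$. Hence
$$\psi(d)-\psi(l)\ge\frac{d-l-1}{3\sqrt d}\qquad(0\le l\le d).\tag{10}$$
Write $|v|$ for the number of nonzero entries of $v$. There is a matrix $\Xi\in\{\pm1\}^{Ud\times d}$ with
$$\big|\,\|\Xi v\|_1-Ud\,\psi(|v|)\,\big|\le\eta Ud^{3/2}\qquad\text{for all }v\in\{-1,0,1\}^d.\tag{11}$$
Indeed, for a random matrix, each sign affects $\|\Xi v\|_1$ by at most $2$. McDiarmid's inequality bounds the failure probability for one $v$ by $2e^{-2d}$, and $3^d\cdot2e^{-2d}<1$.

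*Features.* There are three kinds of *items*:

* $n$ address items, with values in $[L]$;
* $N$ equation items, with values in $[L]^3$;
* $UdB$ witness items, with values in $\{\pm1\}^{6\ell}$.

Each entry of an equation item forms a *pair* with the corresponding address. The pair is *consistent* if the two values agree. Divide the $3N$ pairs into $B$ batches of size $d$, and give each batch $Ud$ witnesses. In each batch, pairs index the columns of $\Xi$ and witnesses index its rows.

The number $p'$ of items is at most $(3U+2)N\le p$. Represent each item by $\lfloor p/p'\rfloor$ features, called its copies, using a fixed surjection from $[q]$ to its set of values. The remaining features are unused.

A batch has $(U+2)d$ *roles*: one for each side of each pair, and one for each witness. Given a position $\iota\in[6\ell]$, a role determines a sign, namely position $\iota$ of the relevant codeword or witness. No item has more than $\Delta$ roles. We may thus assign to each role and each copy $j$ of its item a distinct *slot* in $\{j\}\times[\Delta]$. The other slots of $[p]\times[\Delta]$ are idle. All batches own equally many slots. As there are at least $p'$ roles, the fraction $\pi$ of non-idle slots is at least $1/(2\Delta)$.

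*The learner.* The root state contains a uniform position $\iota$. Each node draws $m$ independent uniform slots. If some of them belong to the batch of a slot chosen by an ancestor, it chooses the first such slot, and we say that a *collision* occurs. Otherwise it chooses the first slot drawn. It splits on the sign of the chosen slot, or arbitrarily on that feature if the slot is idle. A union bound over the $m$ draws gives (2).

After a collision, both children are leaves. If the two colliding slots belong to a witness $g$ and a pair $e$, the leaf value is $(1+\Xi_{ge}\sigma\sigma')/2$, where $\sigma,\sigma'$ are the observed signs. Every other leaf, including those reached at depth $D$ without a collision, has value $1/2$.

The probability $\varrho$ of a collision does not depend on the input. To bound it, draw the slots of all $D$ steps in advance. By Markov's inequality applied to the idle count, with probability at least $\pi/2$ at least $\pi\lfloor D/2\rfloor/2\ge\pi D/6$ of the first $\lfloor D/2\rfloor$ steps begin with a non-idle slot. If no collision has occurred by then, these slots lie in distinct batches. At least $mD/2$ draws remain, and each hits one of those batches with probability at least $\pi^2D/(6B)$. By (9),
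$$\varrho\ge\tfrac\pi2\big(1-e^{-\pi^2/12}\big),$$
which is bounded below by an absolute constant.

*The score.* Call $x$ *pure* if all copies of each item agree. For a batch and a position, let $u\in\{\pm1\}^{Ud}$ list the witness signs, and let $v\in\{-1,0,1\}^d$ list the averages of the two signs of each pair.

The choices of the learner depend only on the batches of the drawn slots. Given a collision, the batch is therefore uniform, and the two slots are independent and uniform in it. For pure $x$, this yields
$$F(x)=\frac12+A\,Q(x),\qquad A=\frac{2\varrho U}{(U+2)^2\sqrt d},\qquad Q(x)=\frac{\mathbb E_{\text{batch},\iota}\,[u^{\top}\Xi v]}{Ud^{3/2}}.$$
Put $Q^*=\psi(d)/\sqrt d$ and $\gamma=\frac12+A(Q^*-2\eta)$. By (9), we can fix $c_2$ and $\varepsilon_0$ so that $\varepsilon\le A\eta$.

Under $c^{\mathbf w}$, an equation item costs $1$ if the table entries selected by its triple violate the equation. This cost is averaged over its copies. All other features are free.

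*Points with margin.* Let $\xi(\mathbf a)$ be a pure point with addresses $\mathbf a$, all pairs consistent, and $u=\operatorname{sign}(\Xi v)$ in every batch and position, with ties broken arbitrarily. Then $|v|=d$, and (11) gives $Q\ge Q^*-\eta$. Hence $\xi(\mathbf a)\in\mathcal S(\gamma+\varepsilon)$. Its cost is $\operatorname{viol}(z(\mathbf a,\mathbf w))$.

*Valid points are costly.* Let $x$ be pure, with a fraction $\phi(x)$ of inconsistent pairs. The distance of the code gives $\mathbb E[d-|v|]\ge d\,\phi(x)/4$. By (10), (11) and $1/(3d)\le\eta$,
$$F(x)\le\gamma+A\big(4\eta-\phi(x)/12\big).\tag{12}$$
Each equation violated by the true addresses either costs $1$ or has an inconsistent pair. Hence
$$c^{\mathbf w}(x)\ge N/3-3N\phi(x).\tag{13}$$

For an arbitrary $x\in\mathcal S(\gamma)$, form a pure point $x'$ by choosing one uniform copy of each item, independently. The cost is linear, and each nonconstant term of $F$ is a product of signs from two distinct items. Therefore $F(x)=\mathbb EF(x')$ and $c^{\mathbf w}(x)=\mathbb E\,c^{\mathbf w}(x')$. Now (12) gives $\mathbb E\phi(x')\le48\eta$, and (13) gives $c^{\mathbf w}(x)\ge N/6\ge1$.

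By (1), Lemma 3 applies and gives $\operatorname{cx}(\mathcal M)\ge t\ell/10=\Omega(r\log q)$. ∎

## Supplementary Material – Model Refinements

**Numerical features.** Suppose that features are real and that splits have the form $x_j\le u$. The thresholds may range over a continuum, as in isolation forests.

**Proposition 1.** *In randomized polynomial time, each axis can be cut into $O(km2^D/\varepsilon)$ intervals such that, with probability at least $0.99$, every score varies by at most $\varepsilon/4$ on every box of the grid.*

*Proof.* Let $\nu_j(I)$ be the expected number of splits on feature $j$ in a bundle whose threshold lies in $I$. By (2), $\nu_j(\mathbb R)\le k2^Dm/p$. Sample polynomially many bundles, and apply the Dvoretzky–Kiefer–Wolfowitz inequality to each feature and each of the at most $k2^D$ node positions. With probability at least $0.99$, every empirical measure $\hat\nu_j$ is within $\varepsilon/(8p)$ of $\nu_j$ on all intervals.

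Choose cut points so that each open interval between them, including the two unbounded ones, has $\hat\nu_j$-mass at most $\varepsilon/(8p)$. This takes $O(km2^D/\varepsilon)$ points. Close the intervals on the right. Two points of one box follow different paths only if some threshold lies in the interior of a side of that box. The expected number of such thresholds is at most $p\cdot\varepsilon/(4p)$. ∎

Represent each interval by one of its points, and price it at its cheapest actionable value, up to numerical tolerance. Theorem 3, with thresholds $\gamma+\varepsilon/4$ and margin $\varepsilon/2$, then gives the same guarantees for real features, with $\log q$ replaced by $O(D+\log(km/\varepsilon))$. The number of binary variables remains independent of $p$.
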